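# Undecidability of Complete Refinement in Flat MYCIN-Type Rule Bases with Parallel Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

*Complete refinement* asks for a rule base that satisfies a finite set of cases, when both the rules and their strengths may be changed. We prove that this problem is undecidable for *flat* (non-chaining) rule bases with MYCIN's combination functions. We assume that cases must be met exactly, that strengths are multiplicative real numbers in $[0,1]$, and that several rules may have the same conditions and conclusion. More generally, we classify the integrators $(x+y+\alpha xy)/(1+\beta xy)$, truncated at 1, with rational $\alpha,\beta$ and with MIN or product as combinator. For every fixed bound on the number of intermediate propositions, complete refinement is decidable if and only if the integrator is the bounded sum. For MYCIN, the flat problem stays undecidable when a deep rule base satisfying the cases is supplied, and no computable function bounds the size of the smallest flat solution.

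**Key Words:** Refinement of rule bases, certainty factors, theory reduction, undecidability, Hilbert's tenth problem.

## 1 Introduction

Experts can often supply solved cases more easily than rules. A long-standing aim of automatic knowledge acquisition is therefore a program that takes a rule base and some cases, and either repairs the rule base or reports that no repair exists. In *strength refinement* the program may change only the numbers attached to the rules. In *complete refinement* it may also add, delete and rewrite rules.

Strength refinement is NP-hard even in very shallow rule bases [Valtorta, 1991]. Ginsberg proposed to *reduce* a deep rule base to a flat one before refining it [Ginsberg, 1988], and Ling and Valtorta analyzed this proposal in the presence of uncertainty [Ling and Valtorta, 1995]. They showed that reduction can make strength refinement easy when evidence is integrated by MAX. They also showed that MYCIN's probabilistic sum does not permit reduction in general. Finally, they introduced the complete refinement problem for flat rule bases and for a fixed number of additional intermediate propositions, and conjectured that in deep rule bases it is harder than refinement with a fixed structure.

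Their analysis leaves room for hope. Refinement requires agreement only on finitely many cases, and a flat rule base with freely many rules has as many parameters as one likes. One might expect that, with enough time, a program could at least find out whether such a rule base exists.

We show that no program can. Our results concern exact satisfaction of cases, real multiplicative strengths, the combinators MIN and product, and rule bases that may contain *parallel* rules (rules with the same conditions and conclusion).

1. Complete refinement of flat rule bases is undecidable for every *rational integrator* (Section 2.1) except the bounded sum. This covers the probabilistic sum and the Einstein sum. It holds with one output, at most three nonzero inputs per case, and all numbers in the cases drawn from a fixed finite set.
2. The same classification holds for deep rule bases with several outputs, under any fixed bound on the number of intermediate propositions.
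3. For the probabilistic sum, it is undecidable whether a given deep rule base can be replaced by a flat one on a given finite set of cases. When it can, the number of rules needed has no computable bound.

Strength refinement is decidable in all these settings. Thus, when intermediate propositions are bounded in number, freedom of structure makes refinement strictly harder, and this conclusion needs no assumption such as $P\ne NP$. We do not settle decidability when intermediate propositions may be created without limit.

Section 2 describes the model. Sections 3, 4 and 5 give the three results in order. Section 6 discusses related work and Section 7 concludes. The main construction is in the Appendix.

## 2 The Model of the Rule Bases

### 2.1 Rules and Rational Integrators

We use the truth functional model of [Ling and Valtorta, 1995], with uncertainties in $[0,1]$. A rule has the form

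$$\text{IF } p_1,\dots,p_k \text{ THEN } c \text{ WITH STRENGTH } r,$$

where the $k\ge1$ conditions are distinct and $r\in[0,1]$ is real. The *value* of the rule is $r$ times the combined uncertainty of its conditions. Throughout the paper the *combinator* is either MIN or product. The uncertainty of $c$ is obtained by applying the *integrator* $\oplus$ to the values of all rules concluding $c$. It is 0 if there are none.

**Definition.** Let $\alpha,\beta$ be rational numbers such that $w(z)=1+\alpha z-\beta z^2$ is positive on $[0,1)$. The corresponding *rational integrator* is

$$x\oplus y=\frac{x+y+\alpha xy}{1+\beta xy}$$

when the numerator is less than the denominator, and $x\oplus y=1$ otherwise.

The familiar members of this class are listed below (see [Klement et al., 2000]).

| Integrator | $\alpha$ | $\beta$ |
|---|---|---|
| Bounded sum $\min(1,x+y)$ | $0$ | $0$ |
| Probabilistic sum, as in MYCIN [Shortliffe, 1976] | $-1$ | $0$ |
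| Einstein sum, which multiplies likelihood ratios [Heckerman, 1986] | $0$ | $1$ |
| Hamacher family, $\gamma\ge0$ | $\gamma-2$ | $\gamma-1$ |
| Sugeno–Weber family | $\ge-1$ | $0$ |

Put $h(x)=\int_0^x dz/w(z)$, allowing $h(1)=\infty$. Then

$$h(x\oplus y)=\min\{h(1),\,h(x)+h(y)\}. \tag{1}$$

To check this, fix $x<1$ and call the fraction $F$. Its numerator minus its denominator is affine in $y$, negative at $y=0$, and equal to $xw(1)\ge0$ at $y=1$. Also $\partial F/\partial y=w(x)/(1+\beta xy)^2=w(F)/w(y)$. So $F$ increases from $x$ to 1, and until then $h(F)=h(x)+h(y)$. For $x=1$, the definition gives $1\oplus y=1$. For the probabilistic sum, $h(x)=-\ln(1-x)$.

### 2.2 Deep and Flat Rule Bases

Propositions are *inputs*, *outputs* or *intermediate propositions*. Conditions are inputs or intermediate propositions, and conclusions are intermediate propositions or outputs. A *rule base* is a finite list of rules without recursion. It is *flat* if it has no intermediate propositions, and *deep* otherwise. A *case* assigns rational uncertainties to all inputs and outputs. A rule base *satisfies* the case if it computes exactly these outputs from these inputs.

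### 2.3 The Complete Refinement Problem

Since every rule may be changed, the initial rule base imposes no constraint, and complete refinement is the same as complete synthesis.

**Definition.** For fixed $t\ge0$, the problem *CS(t)* is to decide, given a finite set of cases, whether some rule base with at most $t$ intermediate propositions satisfies them all. Following Ling and Valtorta, we call CS(0) *Complete Synthesis in Reduced Theory (CSRT)*.

We make two remarks. First, for a given structure, the existence of suitable strengths is a first-order statement about the ordered field of reals. It is therefore decidable [Tarski, 1951]. By trying all structures in turn, we see that CS($t$) is recursively enumerable (r.e.).

Second, parallel rules matter. Under MAX they can be merged, as Ling and Valtorta do in their treatment of reduction. Under the probabilistic sum they cannot, because $rx\oplus r'x$ is quadratic in $x$. Forbidding them is thus a real restriction. It would leave finitely many structures, and so would make CS($t$) decidable.

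## 3 Complete Refinement in Flat Rule Bases

**Example.** Take the probabilistic sum, one input $p$ and one output $c$. Suppose input $1/2$ must give output $1/2$, and input 1 must give output $y$. A flat rule base with strengths $r_j$ satisfies these cases when

$$\prod_j(1-r_j/2)=1/2,\qquad \prod_j(1-r_j)=1-y.$$

Since $1-r<(1-r/2)^2$ for $r>0$, this requires $y>3/4$. With $k$ equal rules we get $y=1-(2^{1-1/k}-1)^k$, which tends to $3/4$. By compactness, the number of rules needed grows without bound as $y$ approaches $3/4$. At $y=3/4$ there is no flat solution, although there is a deep one:

If $p$ then $G$ $(1)$
If $p$ then $G$ $(2/3)$
If $G$ then $c$ $(3/4)$.

(End of the example.)

Near such a limit, the outputs can reveal how many rules are present. Our main theorem uses these numbers of rules as the unknowns of a Diophantine equation.

**Theorem 3.1** *Let $\oplus$ be a rational integrator. If it is the bounded sum, CS(t) is decidable for every $t$. Otherwise CSRT is r.e.-complete, and hence undecidable. This holds even if there is one output, each case has at most three nonzero inputs, and all entries belong to a finite set depending only on $\oplus$. It also holds if only rules with one condition are allowed.*

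**Proof:** Under the bounded sum, a group of parallel rules acts as one rule whose strength is the sum of theirs. Every nonnegative real is such a sum. So it suffices to examine the finitely many structures without parallel rules, with strengths in $[0,\infty)$, and Tarski's procedure applies. For the other integrators, see the Appendix. □

The dividing line is one of Ling and Valtorta's conditions for reduction, namely $r(x\oplus y)=rx\oplus ry$. A rational integrator satisfies it for all small $x,y$ only if it equals its linear part $x+y$, that is, only if $\alpha=\beta=0$. Within this class, CSRT is therefore decidable exactly when that condition holds near zero.

**Corollary 3.2** *For a rational integrator other than the bounded sum, no computable function of the size of a satisfiable CSRT instance bounds the number of rules in its smallest solution.*

**Proof:** Such a bound would leave finitely many structures to test. □

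**Corollary 3.3** *Given diagonal matrices $A_1,\dots,A_n,B$ with rational entries in $[0,1]$, it is undecidable whether $B$ is a finite product of matrices of the form $I-rA_i$ with real $r\in[0,1]$.*

**Proof:** Use the probabilistic sum and rules with one condition. Let $A_i$ list the values of input $i$ in the cases, and let $I-B$ list the outputs. Each factor then corresponds to a rule. □

## 4 Complete Refinement in Deep Rule Bases

A fixed supply of intermediate propositions does not restore decidability, because further cases can use it up.

**Theorem 4.1** *For every rational integrator other than the bounded sum and every fixed $t$, CS(t) is r.e.-complete, already with $t+1$ outputs.*

**Proof:** Let $S$ be a CSRT instance with one output $c$. Add the case in which all inputs and the output are 0, which every rule base satisfies. Introduce new inputs $b_j,b'_j$ and new outputs $c_j$, for $1\le j\le t$. Extend each case of $S$ by all $4^t$ assignments of 0 and 1 to the new inputs. Keep the value of $c$, and require $c_j=\max(b_j,b'_j)/2$.

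A flat solution of $S$ extends to a solution of the new cases. For each $j$, conclude an intermediate proposition from $b_j$ and from $b'_j$, each with strength 1, and conclude $c_j$ from it with strength $1/2$.

Conversely, suppose a rule base with at most $t$ intermediate propositions satisfies the new cases. Let $\Omega_j$ be the set of cases with $c_j=1/2$. Rule values are monotone in the inputs. By (1), each rule concluding $c_j$ therefore has the same value in any two cases of $\Omega_j$ whose input vectors are comparable. From any case of $\Omega_j$ we reach one common case by lowering the old inputs to 0 and then raising the new inputs to 1. So each such rule has constant value on $\Omega_j$.

Choose one whose value there is positive, and let $P_j$ be its set of conditions. Every member of $P_j$ is positive throughout $\Omega_j$. No input has this property, so $P_j$ consists of intermediate propositions.

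Consider the case in which $b_j$, $b'_j$ and the old inputs are 0 and all other inputs are 1. Here $c_j=0$, so some $G_j\in P_j$ has value 0. This case belongs to $\Omega_l$ for every $l\ne j$, so $G_j\notin P_l$. It follows that $G_1,\dots,G_t$ are distinct, that they are all the intermediate propositions, and that $P_j=\{G_j\}$. Hence $G_j=0$ outside $\Omega_j$.

When all new inputs are 0, all intermediate propositions thus vanish. The rules that conclude $c$ from old inputs alone form a flat solution of $S$. □

## 5 Can a MYCIN Rule Base Be Reduced on Its Cases?

Reduction in the sense of Ling and Valtorta preserves the outputs on all inputs. For refinement it would be enough to preserve them on the given cases. Whether this weaker reduction is possible cannot be decided.

**Theorem 5.1** *Let $\oplus$ be the probabilistic sum. Given a deep rule base $T$ with rational strengths and a finite set $S$ of cases that $T$ satisfies, it is undecidable whether a flat rule base satisfies $S$. When one does, its least number of rules has no computable bound in the size of $T$ and $S$. Both statements hold even if each rule of $T$ has one condition and $T$ has at most $t_0$ intermediate propositions, for an absolute constant $t_0$.*

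**Proof:** We use the form of the instances built in Lemma 8.3. Their nonzero input values lie in a fixed finite set $A_0$. Each input is designated a *pair* or a *counter*, and the number of counters is fixed. In every case, $h$ of the output is a sum over the inputs. A pair with value $a$ contributes $h(a/3)+h(2a/3)$. A counter with value $a$ contributes $\lambda a$, where $\lambda>0$ is fixed and $e^{-\lambda a}$ is rational for $a\in A_0$.

We build $T$ to produce these contributions. A pair gets two rules, of strengths $1/3$ and $2/3$. For a counter we need the value $1-e^{-\lambda a}$ at each $a\in A_0$.

A Poisson random variable $X$ of mean $\lambda$ satisfies

$$\mathrm E\,(1-a)^X=e^{-\lambda a}\qquad(a\in A_0). \tag{2}$$

The mean of a bounded random vector is a convex combination of finitely many of its values. So (2) also holds for some $X$ with finite support. Its probabilities solve a rational linear system and may be taken rational. Let $M\ge1$ be the largest value of this $X$, and put $\sigma_j=\Pr(X\ge j\mid X\ge j-1)$. For each counter $p$, take new intermediate propositions $G_1,\dots,G_M$ and the rules

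If $p$ then $G_j$ $(1)$, for $1\le j\le M$
If $G_{j+1}$ then $G_j$ $(\sigma_{j+1})$, for $1\le j<M$
If $G_1$ then $c$ $(\sigma_1)$.

When $p$ has value $a$, downward induction gives $1-G_j=\mathrm E[(1-a)^{X-j+1}\mid X\ge j]$. The last rule thus has value $1-\mathrm E(1-a)^X$, as required.

Hence every instance of the Appendix comes with a computable deep solution $T$, whether or not it has a flat one. The statement about size follows as in Corollary 3.2. □

## 6 Related Work

The lower bounds in [Valtorta, 1991], [Valtorta and Loveland, 1992] and [Ling and Valtorta, 1995] are NP-hardness results, mostly for fixed structures. The last paper studies CSRT for MIN and MAX, where one rule per case suffices.¹ Extension of partial data to a coverage function is another fitting problem with no bound on size. It too has small solutions, and it is NP-complete [Bhaskar and Kumar, 2019]. Corollary 3.2 shows that nothing of this kind holds for the probabilistic sum.

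Training a ReLU network of given size is complete for the existential theory of the reals [Bertschinger et al., 2022]. Training is undecidable if sinusoidal activations are allowed [Hankala et al., 2023], since the sine function defines the integers. Our operations are monotone and semialgebraic, and the integers come only from the number of rules.

Semigroup membership is decidable for finitely many commuting algebraic matrices [Babai et al., 1996]. It is also decidable for commuting families $\{e^{rA_i}:r\ge0\}$ with algebraic data [Ouaknine et al., 2019]. Corollary 3.3 shows that replacing these families by line segments destroys decidability, even for diagonal matrices.

Two ideas in our proof come from earlier work. The first is to represent integers by the equality cases of an inequality between power sums. It is used in [Blekherman et al., 2022] and [Acevedo et al., 2023], following [Hatami and Norine, 2011]. In those papers the instance may contain an arbitrary polynomial in exact power sums or densities. The second is to simulate squaring at small scales by Taylor expansion, as in [Miltzow and Schmiermann, 2021], where an instance fixes the number of real variables. Cases provide only additive equations among sums of unknown length. We must therefore make the cases limit the number of significant rules in some places, leave it unbounded in others, and control the errors at a scale that the solution itself chooses.

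¹ Its Theorem 6.1 asserts that this problem is NP-hard. We do not use that theorem, and with the definition of Section 2.3 the MIN/MAX problem is polynomial. A rule attaining the output of a case can be given, as conditions, all inputs that are at least as large in that case as its least condition. With $n$ inputs, this leaves $n$ candidate rules per case to test.

## 7 Conclusions

We have classified the rational integrators by the decidability of exact complete refinement, with parallel rules allowed and a fixed bound on intermediate propositions. Only the bounded sum gives a decidable problem. For MYCIN, insisting on a flat representation can turn a set of cases with a known solution into an instance of the halting problem.

A refinement program for the other integrators must therefore give up something. It may bound the number of rules, at the cost of missing solutions. It may also accept small errors. Our theorems do not speak against this, since every instance we construct can be satisfied by a flat rule base to within any positive error. Finally, it may create intermediate propositions without limit. We leave open whether exact refinement is then decidable for MYCIN.

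## 8 Appendix

**Theorem 3.1 (hardness part):** For every rational integrator with $(\alpha,\beta)\ne(0,0)$, CSRT is r.e.-hard, under the restrictions stated in Section 3.

**Proof:** We use two classical theorems.

* *Davis–Putnam–Robinson–Matiyasevich* [Matiyasevich, 1993]. There is a finite system $\mathcal E$ of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=x_l$, in unknowns $x_1,\dots,x_n$, for which the following question is r.e.-complete: given a natural number $N$, does $\mathcal E$ have an integer solution with $x_1=N$? (This follows from the usual form by the four-square theorem and by naming subexpressions.)
* *Müntz* [Borwein and Erdélyi, 1995]. If $0=e_0<e_1<\cdots$ are integers with $\sum_{j\ge1}1/e_j=\infty$, then the span of the functions $r^{e_j}$ is dense in $C[0,1]$.

We fix $\mathcal E$ and transform $N$ into a set of cases. Constants in $O(\cdot)$ never depend on $N$ or on the rule base, except in Lemma 8.9, where an integer solution is fixed.

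### 8.1 Tests

Write $h(x)=\sum_{d\ge1}c_dx^d$ near 0. The $c_d$ are rational and $c_1=1$. Fix a rational $a_0\in(0,1/2]$, smaller than the radius of convergence, such that

$$1/2\le h'\le2\ \text{ on }[0,a_0],\qquad 6a_0<h(1).$$

Let $A$ be the set of rationals in $(0,a_0]$. For $a\in A$ put $h_a(r)=h(ar)$. A *test* is a finite rational linear combination of the $h_a$. Tests are analytic on $[0,1]$ and vanish at 0.

Let $\Gamma=\{d:c_d\ne0\}$. The numbers $dc_d$ are the coefficients of $1/w$ and obey a linear recurrence of order two. If two consecutive ones vanished, $1/w$ would be a polynomial, which is impossible because $w$ is not constant. So $\Gamma$ contains at least one of any two consecutive positive integers.

**Lemma 8.1**

*(a) For $d\in\Gamma$, an integer $M\ge d$ and $\epsilon>0$, some test satisfies $|\psi(r)-r^d|\le\epsilon r^M$ on $[0,1]$.*

*(b) For $g\in C[0,1]$ and $\epsilon>0$, some test satisfies $|\psi(r)-rg(r)|\le\epsilon r$ on $[0,1]$.*

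*(c) For any $M$, the values $\psi'(0)$, $\psi^{(j)}(1/3)$ and $\psi^{(j)}(2/3)$, $1\le j\le M$, of a test can be prescribed as arbitrary rationals.*

**Proof:** (a) Take $M$ distinct elements of $A$. Solving a Vandermonde system gives a test $\phi$ with $|\phi(r)-r^d|\le Cr^{M+1}$ on $[0,1]$, for some $C$. Put $\psi(r)=\theta^{-d}\phi(\theta r)$ for a small positive rational $\theta$.

(b) By (a), the uniform closure of the functions $\psi(r)/r$ is a real vector space containing $r^{d-1}$ for all $d\in\Gamma$. Apply Müntz's theorem.

(c) These derivatives are rational, since $h'=1/w$. If the resulting linear map onto $\mathbb Q^{2M+1}$ were not surjective, there would be a nontrivial relation

$$\kappa a+\sum_{j=1}^M a^j\left(u_jh^{(j)}(a/3)+v_jh^{(j)}(2a/3)\right)=0$$

for all $a\in A$, and hence as power series in $a$. Write $(d)_j=d(d-1)\cdots(d-j+1)$. For $d\ge2$, the coefficient of $a^d$ is $c_d3^{-d}(P(d)+2^dQ(d))$, where

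$$P(d)=\sum_ju_j3^j(d)_j,\qquad Q(d)=\sum_jv_j(3/2)^j(d)_j.$$

Thus $P(d)+2^dQ(d)=0$ for infinitely many $d$. Comparing growth rates gives $Q=0$, and then $P=0$. So all $u_j$ and $v_j$ vanish, and so does $\kappa$, a contradiction. □

Fix exponents $1<d_1<d_2<d_3$ in $\Gamma$, and put $L=d_3+3$ and $D=4L$.

### 8.2 From Linear Systems to Cases

A *block* is a finite multiset $R$ of numbers in $(0,1]$. It will list the strengths of the rules whose only condition is a particular input. We write $\psi(R)=\sum_{r\in R}\psi(r)$.

Each block is designated a *pair* or a *counter*. The designation does not restrict its size. It determines the *reference value* of a test $\psi$, which is

$$\psi(1/3)+\psi(2/3)\ \text{ for a pair},\qquad \lambda\psi'(0)\ \text{ for a counter}.$$

The *deviation* $\Delta\psi(R)$ is $\psi(R)$ minus the reference value. A block is *normalized* if $\Delta h_{a_0}(R)=0$.

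The constant $\lambda$ is chosen as follows. The construction uses finitely many tests, none of which depends on $N$ or $\lambda$. Let $A_0\subset A$ be a finite set, containing $a_0$ and the $a_1$ of Lemma 8.2, such that all these tests are combinations of the $h_a$ with $a\in A_0$. Let $1/q$ be a common denominator of $A_0$, and put $\lambda=h(q)/q\in[1/2,2]$. For either kind of block, the reference value of $h_a$ is at most $2a$.

A *signal* is a rational linear combination of deviations. A *linear system* consists of finitely many unknown pairs and counters, and finitely many equations "signal $=0$". A *solution* is a choice of normalized blocks satisfying the equations. A *null solution* is a sequence of solutions, indexed by all large $k$, in which every deviation tends to 0.

**Lemma 8.2** *There is $a_1\in A$ such that $|\Delta h_{a_1}(R)|\le1$ for every normalized pair $R$. Moreover, every sufficiently small real $x$ equals $\Delta h_{a_1}(R)$ for a normalized two-element pair $R$, which tends to $\{1/3,2/3\}$ as $x\to0$.*

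**Proof:** By Lemma 8.1(c), the vectors $(h_a'(1/3),h_a'(2/3))$ span the plane. The vector for $a_0$ is nonzero. Choose $a_1$ with an independent vector, and apply the inverse function theorem to $(\Delta h_{a_0},\Delta h_{a_1})$ at $(1/3,2/3)$. For the bound, $0\le h_{a_1}(R)\le h_{a_0}(R)\le2a_0\le1$, and the reference value also lies in $[0,1]$. □

A *wire* is the signal $\Delta h_{a_1}$ of a new pair. In a null solution, a wire can carry any sequence tending to 0.

**Lemma 8.3** *From a linear system over our finitely many tests, one can compute a set of cases such that:*

*(i) if a flat rule base satisfies the cases, the system has a solution;*

*(ii) if the system has a null solution, the cases are satisfied by a flat rule base whose rules have one condition each.*

*The cases have one output, at most three nonzero inputs each, and entries in a fixed finite set of rationals.*

**Proof:** Expand the tests and clear denominators. Each equation becomes a sum of terms $\pm\Delta h_a(R)$, with repetitions, equated to 0. If $z$ is a new wire, the equation $u+z=0$ makes a negated copy of $u$, and two such steps make a copy. The equation $u+u'+z=0$ forms a negated sum. In this way we replace the system by *elementary equations*

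$$\sum_{i\in I}\Delta h_{a(i)}(R_i)=0, \tag{3}$$

each involving at most three distinct blocks, with $a(i)\in A_0$. Every solution of the new system solves the old one. Every null solution of the old system extends to the new one, since the new wires carry fixed linear combinations of old deviations. No counters are added.

Take one input for each block. Given values $a(i)\in A_0$ on a set $I$ of at most three inputs, form the following *reference case*. The other inputs are 0, and the output $y$ is defined by letting $h(y)$ be the sum of the reference values of the $h_{a(i)}$. This sum is at most $6a_0$, so $y<1$. By (1), $y$ is obtained by integrating $a(i)/3$ and $2a(i)/3$ for each pair, and $a(i)/q$ copies of $q$ for each counter. So $y$ is rational and has finitely many possible values.

We include these reference cases:

* for each block, a *normalizing case*, with value $a_0$ on its input;
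* for each equation (3), a *guard case*, with value $a_0$ on all of $I$;
* for each equation (3), an *equation case*, with the values $a(i)$ on $I$.

Suppose a flat rule base satisfies them. Discard its rules of strength 0, and let $R_i$ list the strengths of the rules whose only condition is input $i$. By (1), the normalizing cases say that the blocks are normalized. In a guard case, the rules with one condition then account for all of $h(y)$. So there is no rule with two or more conditions that all lie in $I$. Rules with a condition outside $I$ have value 0 in the equation case, which therefore says exactly (3). This proves (i).

Conversely, any solution of the elementary equations, read as a rule base, satisfies all three kinds of cases. This proves (ii). □

### 8.3 Inequalities and Arithmetic

A *gadget* adds pairs and equations to a linear system. It *forces* a condition if every solution of the enlarged system satisfies the condition. It *admits* a condition if every null solution of the old system that satisfies the condition for large $k$ extends to a null solution of the enlarged system.

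The simplest gadget is a *bound*. For a signal $x$ and a rational $\epsilon>0$, add a wire $z$ and the equation $x=\epsilon z$. By Lemma 8.2 this forces $|x|\le\epsilon$, and every null solution extends.

**Lemma 8.4** *For each $\eta\in(0,1/6)$, three bounds on the deviations of a pair $R$ force*

$$R=\{1/3+s,\ 2/3+s'\}\cup R^\circ,\qquad |s|,|s'|\le\eta,\qquad \mu:=\sum_{r\in R^\circ}r\le\eta.$$

**Proof:** Normalization gives $(a_0/2)\sum_{r\in R}r\le2a_0$, so $\sum_{r\in R}r\le4$. Put

$$f_0(r)=r\cdot\mathrm{dist}(r,\{1/3,2/3\}),\quad f_1(r)=9r(2/3-r),\quad f_2(r)=\tfrac92r(r-1/3).$$

Their reference values are $0,1,1$. By Lemma 8.1(b), choose tests within $\epsilon r$ of these functions, and bound their deviations by $\epsilon$. Then

$$f_0(R)\le6\epsilon,\qquad |f_j(R)-1|\le6\epsilon\quad(j=1,2).$$

Let $I_j=[j/3-\eta,\,j/3+\eta]$, and let $R^\circ$ consist of the elements outside $I_1\cup I_2$. There $f_0(r)\ge\eta r$, so $\mu\le6\epsilon/\eta$.

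There is a constant $C_\eta$ with $|f_j(r)-\mathbf 1_{I_j}(r)|\le C_\eta f_0(r)$ on $[0,1]$. Indeed, on each of the two intervals the left side is Lipschitz and vanishes at the center, and elsewhere it is at most $6r$. So the number of elements of $R$ in $I_j$ differs from 1 by at most $6\epsilon(1+C_\eta)$. A small enough $\epsilon$ gives the lemma. □

Call such a pair *localized*. Normalization and the bounds on $h'$ give $|s'|\le4(|s|+\mu)$.

By Lemma 8.1(c), choose tests $\chi_1,\chi_2,\chi_D,\nu$ as follows. At $2/3$, all their derivatives of orders $1,\dots,D$ vanish. The same holds at $1/3$, except that $\chi_j^{(j)}(1/3)=j!$. Finally, $\chi_j'(0)=0$ and $\nu'(0)=1$. Since $\sum_{r\in R^\circ}r^2\le\mu^2$, Taylor's theorem gives

$$\Delta\chi_j=s^j+O(E),\qquad \Delta\nu=\mu+O(E),\qquad E=|s|^{D+1}+\mu^2. \tag{4}$$

The constants do not depend on $\eta$. We fix one $\eta$ small enough for the next lemma.

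For small $s$, the implicit function theorem gives a normalized two-element pair $R(s)=\{1/3+s,\,2/3+s'(s)\}$, continuous in $s$, with $s'(0)=0$. It satisfies (4) with $\mu=0$, and its deviations tend to 0 with $s$.

**Lemma 8.5** *Let $x,y$ be signals.*

*(a) Some gadget forces and admits $x\ge0$.*

*(b) Some gadget admits $y=x^2$ and forces $y=x^2+O(|x|^D)$.*

**Proof:** (a) Add a localized pair and the equation $x=\Delta\chi_2+\Delta\nu$. Since $E\le\eta(s^2+\mu)$, (4) gives $x=(s^2+\mu)(1+O(\eta))\ge0$.

On $R(s)$, the right side of the equation is continuous and equals $s^2+O(|s|^{D+1})$. So it takes every small value $x\ge0$, at a point $s$ that tends to 0 with $x$.

(b) Add a localized pair, put $Z=\Delta\chi_D$, and use (a) to impose

$$\Delta\nu\le Z,\qquad |x-\Delta\chi_1|\le Z,\qquad |y-\Delta\chi_2|\le Z.$$

Recall that $D$ is even. The first inequality and (4) give $\mu\le s^D+O(\eta)(s^D+\mu)$, so $\mu\le2s^D$. The other two then give $x=s+O(s^D)$ and $y=s^2+O(s^D)$. Hence $|s|\le2|x|$ and $y-x^2=O(|x|^D)$.

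If $y=x^2$ and $x\to0$, use the pair $R(x)$. The three left sides are $O(|x|^{D+1})$, while $Z=x^D+O(|x|^{D+1})$. So the inequalities hold for small $x$, and (a) completes the extension. □

**Lemma 8.6** *Let $v$ be a vector of signals, with maximum norm $\|v\|$. Let $g$ be a rational polynomial without constant term. Some gadget admits $g(v)\le0$, and forces $g(v)\le C_g\|v\|^D$ whenever $\|v\|\le1$.*

**Proof:** Since $4uu'=(u+u')^2-(u-u')^2$, we can compute $g$ by rational linear combinations and squarings. Hold each square on a new wire, tied to its argument by Lemma 8.5(b). By induction, each computed signal is $O(\|v\|)$ and differs from its exact value by $O(\|v\|^D)$. Require the last signal to be nonpositive, by Lemma 8.5(a). To extend a null solution, give every wire its exact value. □

### 8.4 Counting Rules

**Lemma 8.7** *Let $U$ be a finite multiset of positive reals, and let $K$ be real. If $|\sum_{z\in U}z^{d_j}-K|\le\delta$ for $j=1,2,3$, then $K$ is within $O(\delta)$ of an integer. The constant does not depend on the size of $U$.*

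**Proof:** Put

$$\pi(z)=(d_3-d_2)z^{d_1}-(d_3-d_1)z^{d_2}+(d_2-d_1)z^{d_3},\qquad \phi(z)=\frac{d_2z^{d_1}-d_1z^{d_2}}{d_2-d_1}.$$

The coefficients of $\pi$ add to 0 and those of $\phi$ add to 1. So $\pi(U)=O(\delta)$ and $\phi(U)=K+O(\delta)$.

By the weighted arithmetic–geometric mean inequality, $\pi(z)>0$ for $z>0$, $z\ne1$. The zero at 1 is exactly double, since $\pi''(1)=(d_3-d_2)(d_3-d_1)(d_2-d_1)$. We claim that

$$|\phi(z)-\mathbf 1_{[1/2,\infty)}(z)|=O(\pi(z))\qquad(z>0).$$

Near 0, both sides have order $z^{d_1}$. Near 1, we have $\phi(1)=1$ and $\phi'(1)=0$. At infinity, $\pi$ has the larger degree. On the remaining compact set, $\pi$ has a positive minimum. This proves the claim.

Summing over $U$, we find that $K$ is within $O(\delta)$ of the number of elements that are at least $1/2$. □

### 8.5 The Transformation

By Lemma 8.1(a), choose tests with

$$|\psi_j(r)-r^{d_j}|\le\tfrac12r^{Dd_1}\qquad(j=1,2,3). \tag{5}$$

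Take counters $R_0,\dots,R_n$, and put $X_{ij}=\Delta\psi_j(R_i)$. Since $\psi_j'(0)=0$, we have $X_{ij}=\psi_j(R_i)$. Take wires $\tau$, $\xi_0,\dots,\xi_n$ and $\rho_0,\dots,\rho_n$. Let $v$ be the vector of all the $X_{ij}$ and these wires, and write $\zeta_i=\xi_i-\xi_0$.

The intention is that $R_i$ consists of $\xi_i/\tau$ rules of strength $\rho_i$, and that $x_i=\zeta_i/\tau$. The scale $\tau$ is left for the solution to choose. For a small rational $\epsilon\in(0,1]$, fixed in Lemma 8.8, we impose:

* (C1) $|u|\le\epsilon$ for each coordinate $u$ of $v$;
* (C2) $u^4\le\tau$ for each coordinate $u$ of $v$;
* (C3) $\tau\le\rho_i$ for each $i$;
* (C4) $|\tau X_{ij}-\xi_i\rho_i^{d_j}|\le\tau^L$ for each $i,j$;
* (C5) $\zeta_i=\tau$, $\ \zeta_i+\zeta_j=\zeta_l$ or $\zeta_i\zeta_j=\tau\zeta_l$, for each equation $x_i=1$, $\ x_i+x_j=x_l$ or $x_ix_j=x_l$ of $\mathcal E$, respectively;
* (C6) $\zeta_1=N\tau$.

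The linear conditions are imposed exactly, by equations, bounds and Lemma 8.5(a). Each nonlinear condition consists of one or two polynomial inequalities without constant term, and is imposed by Lemma 8.6. Call the resulting linear system $\Sigma_N$.

**Lemma 8.8** *For a sufficiently small $\epsilon$, independent of $N$, the following holds. If $\Sigma_N$ has a solution, then $\mathcal E$ has an integer solution with $x_1=N$.*

**Proof:** None of the constants below depends on $\epsilon$ or $N$. Let $m=\|v\|\le\epsilon$. A normalized counter is nonempty, so (5) gives

$$X_{i1}\ge\tfrac12\sum_{r\in R_i}r^{d_1}>0.$$

In particular $m>0$. Condition (C2) gives $m^4\le\tau+O(m^D)$, so $m^4\le2\tau$ when $\epsilon$ is small. Therefore

$$0<\tau\le\epsilon,\qquad m^D=O(\tau^L).$$

Thus every nonlinear condition holds with error $O(\tau^L)$. Moreover,

$$\sum_{r\in R_i}r^{Dd_1}\le\Big(\sum_{r\in R_i}r^{d_1}\Big)^D\le(2m)^D=O(\tau^L).$$

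From (5) and (C4) we obtain

$$\tau\sum_{r\in R_i}r^{d_j}=\xi_i\rho_i^{d_j}+O(\tau^L).$$

Divide by $\tau\rho_i^{d_j}$, which is at least $\tau^{1+d_3}$ by (C3). Since $L=d_3+3$,

$$\sum_{r\in R_i}(r/\rho_i)^{d_j}=\xi_i/\tau+O(\tau^2)\qquad(j=1,2,3).$$

By Lemma 8.7, $\xi_i/\tau=k_i+O(\tau^2)$ for an integer $k_i$. Put $x_i=k_i-k_0$ and $\tilde x_i=\zeta_i/\tau$. Then $x_i=\tilde x_i+O(\tau^2)$ and $|\tilde x_i|\le2/\tau$.

By (C5) and (C6), the $\tilde x_i$ satisfy $\tilde x_1=N$ and the linear equations of $\mathcal E$ exactly. They satisfy the product equations with error $O(\tau^{L-2})$. Replacing each $\tilde x_i$ by $x_i$ changes each side by $O(\tau)$. So the integers $x_i$ satisfy all these equations with error $O(\epsilon)$. For small $\epsilon$ the errors are less than 1, and hence are 0. □

**Lemma 8.9** *If $\mathcal E$ has an integer solution with $x_1=N$, then $\Sigma_N$ has a null solution.*

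**Proof:** Fix the solution and let $k\to\infty$. Put

$$k_0=k,\qquad k_i=k+x_i,\qquad \tau=k^{-3},\qquad \xi_i=\tau k_i.$$

Define $\rho_i$ by $k_ih(a_0\rho_i)=\lambda a_0$, and let $R_i$ consist of $k_i$ copies of $\rho_i$. Then $R_i$ is normalized and $\rho_i\sim\lambda/k$. For every test, $k_i\psi(\rho_i)\to\lambda\psi'(0)$, so all deviations of $R_i$ tend to 0.

Since $d_j\ge2$, every coordinate of $v$ is $O(1/k)$. So the wires can carry the stated values, and (C1), (C2) and (C3) hold for large $k$. By (5), the left side of (C4) is at most $\tau k_i\rho_i^{Dd_1}=O(k^{-8L})$, while the right side is $k^{-3L}$. Conditions (C5) and (C6) hold exactly. Each gadget admits its condition, so the sequence extends to a null solution of $\Sigma_N$. □

The system $\Sigma_N$ is one fixed finite system together with the equation (C6), so it is computable from $N$. Apply Lemma 8.3 to it. By Lemmas 8.8 and 8.9, the resulting cases have a flat solution if and only if $\mathcal E$ has an integer solution with $x_1=N$. When they do, they have a solution whose rules have one condition each. This proves Theorem 3.1. □
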